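# Iterative Double Sketching for Faster Tall Sparse Regression and Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study high-precision minimization of a sum of $N$ convex losses of linear forms in $d\le N$ variables, where the data matrix has $s$ nonzero entries per row on average. For $\ell_1$ regression and linear programming, the leading term of the best computing times known to us is $\min(Ns\sqrt d,\,Nd)$. We extend iterative double sketching from least squares to arbitrary convex Lipschitz losses with a ridge term, which may be very small. The resulting randomized algorithm takes $\tilde O(N\sqrt{sd}+d^{\omega+3/2})$ operations in exact real arithmetic. Here $\omega$ is the exponent of matrix multiplication, and $\tilde O$ hides powers of logarithms of the size, the accuracy and the scale of the data. The same bound follows for $\ell_1$ and quantile regression with relative error. It also follows for linear programming and inequality-constrained least squares, with additive error in both the objective and the constraints. When $N\ge d^{\omega+1}$, the gain over the earlier bounds is $\min(\sqrt s,\sqrt{d/s})$ up to logarithmic factors, which can be as large as $d^{1/4}$.

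## 1. Introduction

Let $A=(a_1,\ldots,a_N)^\top\in\mathbb R^{N\times d}$ have at most $Ns$ nonzero entries, where $1\le s\le d\le N$. We are interested in the problem

$$
\min_{x\in\mathbb R^d}\Big\{F(x):=\frac12\|x\|_Q^2+\sum_{i=1}^N\ell_i(a_i^\top x)\Big\}. \tag{1}
$$

Here $Q$ is positive definite, $\|x\|_Q^2:=x^\top Qx$, and each $\ell_i:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz. Our bounds depend on the scales of $A$ and $Q$ only through logarithms. Hence $Q$ can be made negligible, and linear constraints can be imposed by steep penalties.

For the quadratic loss, sketching gives high precision in time nearly linear in $Ns$, plus a polynomial in $d$ (Clarkson & Woodruff, 2013). For dense data with $N=\Omega(d^2)$, the iterative double sketching (IDS) algorithm of Wang, Ouyang & Xu (2022) reaches the statistical precision in $O(Nd+d^3\log d)$ time. It sketches the gradient as well as the Hessian, using a nested family of signed row sums. Those authors suggested carrying this idea over to constrained and regularized problems.

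Constraints and kinks make the problem much harder. High-precision methods for $\ell_1$ regression and linear programming take $\tilde O(\sqrt d)$ iterations. Reading the data in every iteration costs $Ns\sqrt d$ (Lee & Sidford, 2015). Data structures that avoid these passes reduce the cost to $Nd$ (van den Brand et al., 2020; 2021), but that bound does not improve with sparsity. At $s=\sqrt d$, both bounds exceed the input size by the factor $\sqrt d$.

Sketching the gradient is a natural way to close part of this gap. It meets two difficulties.

The first is to find a method with $\tilde O(\sqrt d)$ iterations that needs only a sketched gradient and a sketched Hessian. The method should also disturb a typical row very little in each iteration, so that old information about that row remains useful.

The second is to keep the sketch correct. A row that was negligible can reach its kink and become decisive, and a random sample will usually miss it. All such rows must be found at an average cost below that of a pass.

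This paper addresses both difficulties.

### 1.1. Our Contributions

We give a path-following method whose state is a point, an ellipsoid and a scalar. It keeps no $N$-dimensional dual iterate. It takes $\tilde O(\sqrt d)$ iterations, and in each of them the mean squared relative change of the rows is at most $1/d$ (Theorem 2.1).

We use the nested sketches of Wang et al. (2022) as search trees for the rows that have changed. Checking a window of $2^k$ iterations then costs $\tilde O(4^kN)$, whereas a pass costs $O(Ns)$. Taking the cheaper option at each time scale gives the total

$$
\sum_k\frac{\sqrt d}{2^k}\,N\min(4^k,s)=\tilde O\big(N\sqrt{sd}\big).
$$

This is the geometric mean of the sparse and dense input sizes.

Our main result, Theorem 5.1, solves (1) to additive error $\epsilon$ in $\tilde O(N\sqrt{sd}+d^{\omega+3/2})$ operations, using only values of the losses. Corollaries 5.2 and 5.3 treat $\ell_1$ and quantile regression, linear programming, and inequality-constrained least squares.

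Table 1 compares the bounds. To our knowledge, ours is the first for general tall linear programs that is polynomially smaller than both $Ns\sqrt d$ and $Nd$. The improvement holds when $N\ge d^{\omega+1}$ and $d^{c}\le s\le d^{1-c}$ for a constant $c>0$, provided that $N$, $1/\epsilon$ and the scale of the data are at most quasi-polynomial in $d$.

*Table 1. Computing times, with logarithmic factors omitted.*

| Method | Problems | Computing time |
|---|---|---|
| Li et al. (2020) | $\ell_1$, quantile | $Ns+d^{2.5}/\epsilon^2$ |
| Lee & Sidford (2015) | linear programs, $\ell_1$ | $Ns\sqrt d+d^{2.5}$ |
| van den Brand et al. (2021) | linear programs, $\ell_1$ | $Nd+d^{2.5}$ |
| Liu et al. (2025) | losses given by self-concordant barriers | $Nd+d^6\sqrt N$ |
| Theorem 5.1 and its corollaries | problem (1), linear programs, $\ell_1$, quantile | $N\sqrt{sd}+d^{\omega+3/2}$ |

We count operations in exact real arithmetic. Square roots, exponentials, logarithms, the normal distribution function, and uniform or normal random draws have unit cost. The number $\omega$ is any exponent such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations. Thus $\omega=3$ and $\omega=2.38$ are both admissible.

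### 1.2. Related Work

One-shot sketches solve $\ell_1$ and quantile regression in input-sparsity time plus a polynomial in $d/\epsilon$ (Meng & Mahoney, 2013; Yang et al., 2013; Li et al., 2020). A logarithmic dependence on $1/\epsilon$ is obtained by iterating, as in the iterative Hessian sketch of Pilanci & Wainwright (2016). Jambulapati et al. (2024) reach high precision in input-sparsity time for losses such as $|t|^p$ with fixed $p\in(1,2]$. For those losses their bound is better than ours, but it does not extend to $p=1$.

Lee & Sidford (2014) obtained $\tilde O(\sqrt d)$ iterations for linear programming by reweighting the constraints. Apers & Gribling (2023) sample both the gradient and the Hessian in a quantum interior point method. Our path is a regularized version of the Gaussian variational approximation (Opper & Archambeau, 2009) to the density proportional to $e^{-\theta F}$. It is followed at the annealing rate of Kalai & Vempala (2006), up to logarithmic factors.

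The closest earlier work is van den Brand et al. (2020). From it we take four ideas:

- giving every row a weight of order $d/N$;
- detecting changed rows with heavy-hitter sketches over dyadic time windows;
- tracking norms by random projection;
- verifying the detected rows, so that the sketches can be reused.

We add a sparsity-dependent choice between sketches and passes, and a path-following method in which every other operation fits within the resulting budget. The search in Section 4 combines CountSketch (Charikar et al., 2004) with the dyadic search of Cormode & Muthukrishnan (2005). The reduction in Section 5 is a scaling argument in the spirit of Hochbaum & Shanthikumar (1990).

## 2. Path-Following Framework

Sections 2 to 4 treat the special case

$$
F(x)=\frac12\|x\|_Q^2+\|Ax-b\|_1. \tag{2}
$$

Let $L$ be an integer larger than a sufficiently large absolute constant, such that

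$$
\Gamma:=2^L\ \ge\ \max\Big\{N,\ \frac1\epsilon,\ \sum_{i}\big(\|a_i\|_{Q^{-1}}+|b_i|\big)\Big\}.
$$

In these sections $\tilde O$ hides powers of $L$.

We split each row into $10L$ *pieces* of geometrically decreasing size. Let $c_k:=2^{-k}$ for $1\le k<10L$, and let $c_{10L}:=c_{10L-1}$, so that $\sum_kc_k=1$. The piece $j=(i,k)$ is $(a_j,b_j):=c_k(a_i,b_i)$. Splitting does not change $F$. The subscript $i$ always refers to a row, and $j$ to a piece. Put $\lambda:=d/(10LN)$.

A *state* is a triple $(x,B,\theta)$, where $B\in\mathbb R^{d\times d}$ is invertible and $0<\theta\le2\Gamma^3$. For each row, define

$$
p_i:=\theta B^\top a_i,\qquad r_i:=\theta(a_i^\top x-b_i),\qquad v_i:=(p_i,r_i,\lambda),\qquad \sigma_i:=\|v_i\|.
$$

Let $\Phi$ be the standard normal distribution function, and put $\chi:=2\Phi-1$ and $\psi:=\chi'$. For the piece $j=(i,k)$, define $p_j:=c_kp_i$, $r_j:=c_kr_i$ and

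$$
\rho_j:=\sqrt{\|p_j\|^2+\lambda^2},\qquad z_j:=\frac{r_j}{\rho_j},\qquad u_j:=\frac{p_j}{\rho_j},\qquad w_j:=\rho_j\psi(z_j).
$$

The gradient and the Hessian of the state are

$$
g:=\theta B^\top Qx+\sum_j\chi(z_j)p_j,\qquad H:=\theta B^\top QB+\sum_jw_ju_ju_j^\top. \tag{3}
$$

They are the first two derivatives of $h\mapsto\theta F(x+Bh)$ at $h=0$, after the $j$th absolute value has been smoothed by Gaussian noise of standard deviation $\rho_j$. Because of the splitting, every row has a piece that lies close to its smoothed kink. Every row therefore contributes curvature, and this limits how fast it can move.

The *residual* is the pair $R:=(g,H-I)$. Pairs consisting of a vector and a symmetric matrix carry the Euclidean norm $\|(h,Y)\|^2:=\|h\|^2+\|Y\|_F^2$. A state is *centered* if $\|R\|\le L^{-3}$. Algorithm 1 increases $\theta$ while keeping the state centered. Its parameters are

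$$
\eta:=L^{-9},\qquad \nu:=L^{-20}/\sqrt d,\qquad T:=\lceil 9\ln(\Gamma)/\nu\rceil=\tilde O(\sqrt d).
$$

> **Algorithm 1. Generic path following**
>
> 1. Set $x\leftarrow0$ and $\theta\leftarrow\Gamma^{-6}$, and choose $B$ with $\theta B^\top QB=I$.
> 2. Repeat $T$ times. Obtain an estimate $\hat R$ of $R$, set $(h,Y):=-\hat R$, and update
> $$(x,B,\theta)\leftarrow\big(x+\eta Bh,\ B(I+\eta Y),\ e^{\nu}\theta\big).\tag{4}$$
> 3. Return $x$.

A superscript $t$ denotes the value after $t$ iterations. Let $e_i^t:=\|v_i^{t+1}-v_i^t\|/\sigma_i^t$ be the relative change of row $i$ in one iteration.

**Theorem 2.1.** *Let $0\le t\le T$, and suppose $\|\hat R^{t'}-R^{t'}\|\le L^{-11}$ for all $t'<t$. Then $\|R^t\|\le L^{-4}$, and*

$$
\sum_{i=1}^N\big(e_i^{t'}\big)^2\le\frac Nd\qquad\text{for all }t'<t. \tag{5}
$$

*If $t=T$, then $F(x^T)\le\min F+\epsilon$.*

## 3. Double Sketching with Reference Values

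For each row we store two numbers $\bar r_i$ and $\bar\pi_i\ge0$, which approximate $r_i$ and $\|p_i\|$. Put $\bar\sigma_i:=(\bar r_i^2+\bar\pi_i^2+\lambda^2)^{1/2}$. These *reference values* are *valid* at a state if

$$
\big\|(r_i,\|p_i\|)-(\bar r_i,\bar\pi_i)\big\|\le L^{-4}\bar\sigma_i\qquad\text{for every }i. \tag{6}
$$

Define $\bar r_j,\bar\rho_j,\bar z_j,\bar w_j$ by the formulas of Section 2, with $(\bar r_i,\bar\pi_i)$ in place of $(r_i,\|p_i\|)$. We also store the vector $\bar a:=\sum_j\chi(\bar z_j)a_j$. It serves as a control variate, like the gradient table of Defazio et al. (2014).

Draw $m:=d^2L^{24}$ pieces independently, with probabilities $q_j$ proportional to $\bar w_j+\lambda$. Call the resulting multiset $\mathcal S$. The two sketches are

$$
\begin{aligned}
\hat g&:=\theta B^\top(Qx+\bar a)+\frac1m\sum_{j\in\mathcal S}\frac{\chi(z_j)-\chi(\bar z_j)}{q_j}\,p_j,\\
\hat H&:=\theta B^\top QB+\frac1m\sum_{j\in\mathcal S}\frac{w_j}{q_j}\,u_ju_j^\top,
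\end{aligned} \tag{7}
$$

and we set $\hat R:=(\hat g,\hat H-I)$.

**Proposition 3.1.** *Given the reference values and $\bar a$, the estimate (7) costs $\tilde O(N+d^{\omega+1})$ operations. If the state is centered and the reference values are valid, then $\|\hat R-R\|\le L^{-11}$ with probability at least $1-\Gamma^{-20}$.*

## 4. IDS with Nested Sketches

It remains to keep the reference values valid. Let $E\in\mathbb R^{N\times(d+1)}$ have rows $(a_i^\top,b_i)/\bar\sigma_i$, and put

$$
M:=\theta\begin{pmatrix}B&x\\0&-1\end{pmatrix}.
$$

Row $i$ of $EM$ is $(p_i^\top,r_i)/\bar\sigma_i$. Rows that have changed therefore appear as large entries of $Ef$, where $f$ is a random combination of the columns of $M^t-M^{t'}$.

To find these entries, pad $E$ with zero rows so that its height $N'$ is a power of two, with $N'<2N$. The iteration efficient sketching matrices of Wang et al. (2022) are

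$$
S_l:=\big(I_l\otimes\mathbf 1_{N'/l}^\top\big)DP,\qquad l=1,2,4,\ldots,N'.
$$

They share one diagonal matrix $D$ of independent random signs and one uniform permutation matrix $P$. Each row of $S_lE$ is the sum of two rows of $S_{2l}E$. The rows of all these matrices thus form a binary tree, whose leaves are the signed rows of $E$.

Each level of the tree has $O(Ns)$ nonzero entries. With sparse storage, the tree is built in $\tilde O(Ns)$ operations. Rescaling a row of $E$ costs $\tilde O(1)$ operations per nonzero entry of that row.

The *search* for a vector $f$ with budget $n\ge1$ works as follows. The value of a node is its inner product with $f$. Let $l_0$ be the smaller of $N'$ and the least power of two that is at least $16n$.

1. Evaluate all $l_0$ nodes of $S_{l_0}E$.
2. Whenever an evaluated internal node has absolute value at least $1/2$, expand it by evaluating both children. Abandon the search if it needs more than $16n\log_2(2N')$ expansions.
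3. Report the evaluated leaves whose absolute value is at least $1$.

**Proposition 4.1.** *The search costs $\tilde O(nd)$ operations. Let $y:=Ef$. No index with $|y_i|<1$ is reported. If $y$ does not depend on $(D,P)$ and $\sum_i\min(1,y_i^2)\le n$, then each index with $|y_i|\ge1$ is reported with probability at least $1/2$.*

To *refresh* a set of rows, draw a new $d\times L^{12}$ matrix $G$ with independent $\mathcal N(0,L^{-12})$ entries, and compute $\theta BG$. For each row of the set, put $\bar r_i\leftarrow r_i$ and $\bar\pi_i\leftarrow\|G^\top p_i\|$. Then update $\bar a$, $E$ and the trees. This costs $\tilde O(d^2)$, plus $\tilde O(1+\mathrm{nnz}(a_i))$ for each refreshed row.

> **Algorithm 2. IDS for problem (2)**
>
> 1. Initialize the state as in Algorithm 1. Refresh all rows, and build $L^2$ independent trees for $E$.
> 2. For $t=1,\ldots,T$:
>    - Compute $\hat R$ by (7), and take the step (4).
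>    - For each $k\ge0$ such that $2^k$ divides $t$, perform $L^2$ *probes*. A probe draws $\zeta\sim\mathcal N(0,I_{d+1})$, sets $f:=L^7(M^t-M^{t-2^k})\zeta$, and marks rows as follows.
>      - If $4^k\ge s$, compute $Ef$ and mark all $i$ with $|(Ef)_i|\ge1$.
>      - If $4^k<s$, search every tree with budget $n_k:=16L^{16}4^kN/d$, and mark the reported rows.
>    - Refresh the rows marked in this iteration.
> 3. Return $x$.

**Theorem 4.2.** *Algorithm 2 uses $\tilde O(N\sqrt{sd}+d^{\omega+3/2})$ operations. With probability at least $1-\Gamma^{-10}$, its output minimizes (2) within additive error $\epsilon$.*

## 5. General Losses and Constraints

For a general loss, we interpolate $\ell_i$ on a geometric grid around the current value of $a_i^\top x$. This gives a problem of the form (2) with $\tilde O(N)$ rows. Solving it halves the error, up to a small additive term.

**Theorem 5.1.** *Consider (1) with convex 1-Lipschitz losses and positive definite $Q$. Let $\kappa:=1+\sum_i\|a_i\|_{Q^{-1}}$, or any known upper bound on this number, and let $\epsilon,\delta\in(0,1/2)$. There is a randomized algorithm that, with probability at least $1-\delta$, returns $\hat x$ with $F(\hat x)\le\min F+\epsilon$. It uses $\tilde O(N)$ evaluations of the losses and*

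$$
\tilde O\big(N\sqrt{sd}+d^{\omega+3/2}\big) \tag{8}
$$

*other operations. Here $\tilde O$ hides powers of $\log(N\kappa/(\epsilon\delta))$.*

For quantile regression the dependence on scale disappears. The case $\tau=1/2$ below is $\ell_1$ regression.

**Corollary 5.2.** *Let $A$ have full column rank, fix $\tau\in(0,1)$, and let*

$$
f(x):=\sum_i\max\{\tau(b_i-a_i^\top x),\ (1-\tau)(a_i^\top x-b_i)\}.
$$

*For $\epsilon,\delta\in(0,1/2)$, a point with $f(\hat x)\le(1+\epsilon)\min f$ can be computed with probability at least $1-\delta$ within the bound (8). Here $\tilde O$ hides powers of $\log(N/(\epsilon\delta))$.*

The next result covers inequality-constrained least squares. When $A_1$ is empty, it covers linear programming.

**Corollary 5.3.** *Partition the rows of $(A,b)$ into $(A_1,b^{(1)})$ and $(A_2,b^{(2)})$, and consider*

$$
\min_x\ f(x):=\frac12\|A_1x-b^{(1)}\|^2+c^\top x\qquad\text{subject to}\qquad A_2x\le b^{(2)}.
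$$

*Suppose a number $U\ge1$ is given that bounds the absolute entries of $A,b,c$ and the norm of some minimizer $x^*$. For $\epsilon,\delta\in(0,1/2)$, a point with*

$$
f(\hat x)\le f(x^*)+\epsilon,\qquad\|(A_2\hat x-b^{(2)})_+\|_1\le\epsilon
$$

*can be computed with probability at least $1-\delta$ within the bound (8). Here $\tilde O$ hides powers of $\log(NU/(\epsilon\delta))$.*

## 6. Discussion

For $N\ge d^{\omega+1}$, double sketching solves (1) at the cost of $\tilde O(\sqrt{d/s})$ passes over the data, although it takes $\tilde O(\sqrt d)$ iterations. Several questions remain.

We do not reach input-sparsity time. When $s$ is constant or $s$ is of order $d$, our leading term equals the earlier one. We do not know whether $\tilde O(Ns)+\mathrm{poly}(d)$ is attainable, or even $\tilde O(Ns+N\sqrt d)+\mathrm{poly}(d)$.

The term $d^{\omega+3/2}$ exceeds the $d^{2.5}$ of earlier solvers. It comes from estimating the Hessian afresh, in Frobenius norm, in every iteration. Reusing samples may reduce it.

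The powers of $L$ were chosen to keep the proofs short, and they are far too large for practical use. We report no experiments, and we have not analyzed rounding errors.

## A. Proofs of Theoretical Results

### A.1. Notations

Write $Q_B:=\theta B^\top QB$. We use without further comment that $L$ exceeds a large absolute constant. In particular, there are at most $\Gamma^2$ pieces, $\Gamma^{-2}\le\lambda\le1$, and $T<\Gamma$.

We have $\|u_j\|\le1$, $\psi\le1$ and $\psi'(z)=-z\psi(z)$. The standard bounds on the Mills ratio give

$$
\frac{\psi(z)}{1+|z|}\le1-|\chi(z)|,\qquad |z|\,(1-|\chi(z)|)\le\psi(z). \tag{9}
$$

Since $\psi(z)\le e^{-z^2/2}$ and $\Gamma=2^L$,

$$
(1+z^2)\psi(z)\le\Gamma^{-10}\qquad\text{for }|z|\ge L. \tag{10}
$$

At a centered state, $\frac12I\preceq H\preceq2I$.

### A.2. Proof of Theorem 2.1

We first collect bounds that hold at every centered state.

**Lemma A.1.** *At a centered state:*

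*(a) $\sigma_i\le\Gamma^7$ for every $i$.*

*(b) $\sum_jw_j\le3d$, $\ \sum_jw_jz_j^2\le4L^2d$, and $\sum_jw_jz_j^2u_ju_j^\top\preceq3L^2I$.*

*(c) $\sum_ip_ip_i^\top/\sigma_i^2\preceq(24/\lambda)I$.*

*Proof.* (a) Let $C:=\sqrt\theta\,Q^{1/2}B$. Then $C^\top C=Q_B\preceq2I$ and $p_i=\sqrt\theta\,C^\top Q^{-1/2}a_i$. Hence $\|p_i\|\le\sqrt{2\theta}\,\Gamma\le\Gamma^3$. Also,

$$
\tfrac12I\preceq H\preceq Q_B+\lambda^{-1}\sum_ip_ip_i^\top\preceq(1+\theta\Gamma^4)\,C^\top C,
$$

so $\|C^{-1}\|\le\Gamma^4$. By (3),

$$
g=\sqrt\theta\,C^\top\Big(Q^{1/2}x+\sum_j\chi(z_j)Q^{-1/2}a_j\Big).
$$

Since $\|g\|\le1$, we get $\sqrt\theta\|x\|_Q\le\Gamma^4+\sqrt\theta\,\Gamma$. Therefore

$$
|r_i|\le\theta\Gamma(\|x\|_Q+1)\le\sqrt2\,\Gamma^{6.5}+4\Gamma^5,
$$

and (a) follows.

(b) We have $\sum_jw_j\|u_j\|^2\le\operatorname{tr}H\le2d$. Moreover $w_j(1-\|u_j\|^2)=\psi(z_j)\lambda^2/\rho_j\le\lambda$, and there are $d/\lambda$ pieces. This proves the first bound.

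Since $\rho_j\le\sigma_i$, part (a) and (10) show that the pieces with $|z_j|\ge L$ contribute at most $1$ to $\sum_jw_jz_j^2$. Using $z_j^2\le L^2$ on the remaining pieces gives the other two bounds.

(c) Let $k\ge1$ be the least integer with $2^{-k}\sigma_i\le\lambda$. By (a), $k\le9L$. Since $\sigma_i\ge\lambda$, we also have $2^{-k}\sigma_i\ge\lambda/2$. The piece $j=(i,k)$ satisfies $|z_j|\le1$ and $\rho_j\le\sqrt2\lambda$. Thus

$$
w_ju_ju_j^\top=\frac{\psi(z_j)4^{-k}}{\rho_j}\,p_ip_i^\top\succeq\frac{\psi(1)}{4\sqrt2}\,\frac{\lambda}{\sigma_i^2}\,p_ip_i^\top\succeq\frac{\lambda}{12\sigma_i^2}\,p_ip_i^\top.
$$

Sum over $i$ and use $H\preceq2I$. □

The next lemma shows that the residual responds to a step in a well-conditioned way.

**Lemma A.2.** *Suppose a state moves with $\dot x=Bh$, $\dot B=BY$ and $\dot\theta=\beta\theta$, where $Y$ is symmetric. Put $\xi:=(h,Y)$. Then*

$$
\dot R=J\xi+\beta K,
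$$

*where the linear map $J$ and the pair $K$ depend only on the state. At a centered state,*

$$
\langle\xi,J\xi\rangle\ge L^{-3}\|\xi\|^2\ \text{ for all }\xi,\qquad\|J\|\le L^3,\qquad\|K\|\le L^3\sqrt d.
$$

*Proof.* First take $\beta=0$. Put $\alpha_j:=u_j^\top h$ and $\gamma_j:=u_j^\top Yu_j$. Then

$$
\dot p_j=Yp_j,\qquad\dot r_j=\rho_j\alpha_j,\qquad\dot\rho_j=\rho_j\gamma_j,\qquad\dot z_j=\alpha_j-z_j\gamma_j.
$$

Differentiating (3) gives

$$
\begin{aligned}
\dot g&=Yg+Q_Bh+\sum_jw_j(\alpha_j-z_j\gamma_j)u_j,\\
\dot H&=YH+HY-\sum_jw_j\{z_j(\alpha_j-z_j\gamma_j)+\gamma_j\}u_ju_j^\top.
\end{aligned}
$$

For a second pair $\xi'=(h',Y')$, with corresponding $\alpha_j'$ and $\gamma_j'$, it follows that

$$
\begin{aligned}
\langle\xi',J\xi\rangle={}&h'^\top Yg+h'^\top Q_Bh+2\operatorname{tr}(Y'HY)\\
&+\sum_jw_j(\alpha_j'-z_j\gamma_j')(\alpha_j-z_j\gamma_j)-\sum_jw_j\gamma_j'\gamma_j.
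\end{aligned} \tag{11}
$$

Since $\gamma_j^2\le\|Yu_j\|^2$, the definition of $H$ and Lemma A.1(b) give

$$
\begin{gathered}
\sum_jw_j\alpha_j^2\le2\|h\|^2,\qquad\sum_jw_j\gamma_j^2\le\operatorname{tr}(YHY)\le2\|Y\|_F^2,\\
\sum_jw_jz_j^2\gamma_j^2\le3L^2\|Y\|_F^2.
\end{gathered} \tag{12}
$$

The Cauchy–Schwarz inequality in (11) now yields $\|J\|=O(L^2)\le L^3$.

For the lower bound, set

$$
\mathcal Q:=h^\top Q_Bh+\sum_jw_j(\alpha_j-z_j\gamma_j)^2+\operatorname{tr}(YHY).
$$

By (11) and (12), $\langle\xi,J\xi\rangle\ge\mathcal Q-\|g\|\|\xi\|^2$. We have $\|Y\|_F^2\le2\mathcal Q$. Using $\alpha_j^2\le2(\alpha_j-z_j\gamma_j)^2+2z_j^2\gamma_j^2$, we also have

$$
\tfrac12\|h\|^2\le h^\top Q_Bh+\sum_jw_j\alpha_j^2\le2\mathcal Q+6L^2\|Y\|_F^2.
$$

Hence $\|\xi\|^2\le30L^2\mathcal Q$, and

$$
\langle\xi,J\xi\rangle\ge\Big(\frac1{30L^2}-\frac1{L^3}\Big)\|\xi\|^2\ge L^{-3}\|\xi\|^2.
$$

Now take $\xi=0$ and $\beta=1$. Put $\mu_j:=1-\|u_j\|^2\in[0,1]$. Then $\dot p_j=p_j$, $\dot\rho_j=(1-\mu_j)\rho_j$ and $\dot z_j=\mu_jz_j$. Therefore

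$$
K=\Big(g+\sum_jw_j\mu_jz_ju_j,\ \ H+\sum_jw_j\mu_j(1-z_j^2)u_ju_j^\top\Big).
$$

By Cauchy–Schwarz and Lemma A.1(b), the vector has norm at most $1+\sqrt{3d}\sqrt{3L^2}$. The matrix has operator norm at most $4+3L^2$, so its Frobenius norm is at most $(4+3L^2)\sqrt d$. Thus $\|K\|\le L^3\sqrt d$. □

**Lemma A.3.** *At a centered state, $F(x)-\min F\le5d/\theta+\Gamma^{-9}$.*

*Proof.* Let $h:=-H^{-1}g$, so that $\|h\|\le2L^{-3}$. Put $y_j:=\chi(z_j)+\psi(z_j)u_j^\top h$. If $|z_j|\le L$, then $|y_j|\le1$ by (9). Otherwise $|y_j|\le1+\Gamma^{-10}$ by (10). Define

$$
\mathcal L(x'):=\tfrac12\|x'\|_Q^2+\sum_jy_j(a_j^\top x'-b_j).
$$

We have $\theta B^\top\nabla\mathcal L(x+Bh)=g+Hh=0$. So $x+Bh$ minimizes $\mathcal L$, and

$$
\min\mathcal L=\mathcal L(x)-\tfrac12\|Bh\|_Q^2\ge\mathcal L(x)-1/\theta.
$$

The minimizer $x^*$ of $F$ satisfies $\|Ax^*-b\|_1\le F(0)\le\Gamma$. Hence

$$
F(x^*)\ge\mathcal L(x^*)-\Gamma^{-9}\ge\mathcal L(x)-1/\theta-\Gamma^{-9}.
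$$

Finally, (9) and Lemma A.1(b) give

$$
\theta\{F(x)-\mathcal L(x)\}=\sum_j(|r_j|-y_jr_j)\le\sum_jw_j(1+|z_j|\|h\|)\le3d+\sqrt{12}\,Ld\|h\|\le4d.
$$

The last two displays prove the lemma. □

*Proof of Theorem 2.1.* The choice of $T$ gives $\Gamma^3\le\theta^T\le2\Gamma^3$, so $\theta$ stays in its allowed range. Initially $\sum_j\|p_j\|\le\Gamma^{-2}$. Thus $\|g\|\le\Gamma^{-2}$ and $\|H-I\|_F\le\sum_j\|p_j\|^2/\lambda\le\Gamma^{-2}$. In particular, $\|R^0\|\le L^{-4}$.

Suppose $\|R\|\le L^{-4}$ and $\|\hat R-R\|\le L^{-11}$. Then $\xi=(h,Y)=-\hat R$ has norm at most $2L^{-4}$. Join the current state to the next by the path

$$
\big(x+\tau Bh,\ B(I+\tau Y),\ \theta e^{\nu\tau/\eta}\big),\qquad0\le\tau\le\eta.
$$

In the notation of Lemma A.2, its velocity at time $\tau$ is given by $\beta=\nu/\eta$ and

$$
\xi(\tau)=\big((I+\tau Y)^{-1}h,\ (I+\tau Y)^{-1}Y\big).
$$

The matrix in this pair is symmetric. We have $\|\xi(\tau)-\xi\|\le2\eta\|\xi\|^2$, so $\|\xi(\tau)+R\|\le2L^{-11}$.

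While the path is centered, Lemma A.2 gives $\|\dot R\|\le4/L$. Over a time $\eta$, the residual can then move by at most $4L^{-10}$. By continuity, the whole path is centered.

Let $\bar J$ be the average of $J$ along the path. It satisfies the same two bounds as $J$. Hence

$$
\|I-\eta\bar J\|^2\le1-2\eta L^{-3}+\eta^2L^6=1-L^{-12}.
$$

Integrating $\dot R$, we find that the next residual $R^+$ satisfies

$$
\begin{aligned}
\|R^+\|&\le\|(I-\eta\bar J)R\|+2\eta L^3L^{-11}+\nu L^3\sqrt d\\
&\le L^{-4}-\tfrac12L^{-16}+3L^{-17}\le L^{-4}.
\end{aligned}
$$

This proves the first claim by induction.

The step maps $(p_i,r_i)$ to $e^\nu(p_i+\eta Yp_i,\ r_i+\eta p_i^\top h)$. Therefore

$$
e_i\le2\nu+2\eta\,\big\{\|Yp_i\|^2+(p_i^\top h)^2\big\}^{1/2}/\sigma_i.
$$

By Lemma A.1(c) and $1/\lambda=10LN/d$,

$$
\sum_ie_i^2\le8N\nu^2+192\,\eta^2\|\xi\|^2/\lambda\le N/d.
$$

This is (5). At $t=T$, Lemma A.3 bounds the error by $5\Gamma^{-2}+\Gamma^{-9}\le\epsilon$. □

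### A.3. Proof of Proposition 3.1

**Lemma A.4.** *If the state is centered and the reference values are valid, then for every piece*

$$
w_j\le2\bar w_j+\lambda,\qquad\bar w_j\le2w_j+\lambda,\qquad\rho_j|\chi(z_j)-\chi(\bar z_j)|\le\bar w_j+\lambda.
$$

*Proof.* Let $j=(i,k)$. By (6), both $|r_j-\bar r_j|$ and $|\rho_j-\bar\rho_j|$ are at most

$$
L^{-4}c_k\bar\sigma_i\le L^{-4}\bar\rho_j(1+\bar z_j^2)^{1/2}.
$$

Suppose $|\bar z_j|\le2L$. The two errors are then at most $3L^{-3}\bar\rho_j$, and

$$
|z_j-\bar z_j|=\frac{|(r_j-\bar r_j)-\bar z_j(\rho_j-\bar\rho_j)|}{\rho_j}\le10L^{-2}.
$$

So $\psi$ varies by a factor $e^{O(1/L)}$ between $z_j$ and $\bar z_j$. All three inequalities follow.

Suppose $|\bar z_j|>2L$. The two errors are then at most $2L^{-4}|\bar r_j|$. Hence $z_j$ has the sign of $\bar z_j$, and $|z_j|\ge L$. By (6) and Lemma A.1(a), $\rho_j$ and $\bar\rho_j$ are at most $2\Gamma^7$. By (9) and (10), each of the three left-hand sides is at most $2\Gamma^{-3}\le\lambda$. □

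*Proof of Proposition 3.1.* Computing the probabilities and drawing the sample costs $\tilde O(N+d^2)$. The sampled vectors $p_j$ and the matrix $\hat H$ are obtained from $\tilde O(d)$ products of $d\times d$ matrices. This gives the stated cost.

By Lemmas A.1(b) and A.4, $W:=\sum_j(\bar w_j+\lambda)\le8d$. The estimate (7) is unbiased. By Lemma A.4, its random part is an average of $m$ independent pairs, each of norm at most $3W\le24d$. Thus

$$
\mathrm E\|\hat R-R\|\le24d/\sqrt m=24L^{-12}\le L^{-11}/2.
$$

Changing one sample changes $\|\hat R-R\|$ by at most $48d/m$. The bounded differences inequality gives

$$
\Pr\{\|\hat R-R\|>L^{-11}\}\le\exp(-L^2/4608)\le\Gamma^{-20}.\qquad\square
$$

### A.4. Proof of Proposition 4.1

*Proof.* The search evaluates $O(n\log(2N'))$ nodes, at cost $O(d)$ each. A leaf has value $\pm y_i$, so no report is false. If $l_0=N'$, the search is exact. We therefore assume $l_0\ge16n$.

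Call $i$ heavy if $|y_i|\ge1$, and light otherwise. Let $n'$ be the number of heavy indices, and let $n''$ be the sum of $y_i^2$ over the light ones. Then $n'+n''\le n$.

Fix a heavy index $i$. Any other index lies below the same node of $S_{l_0}E$ with probability at most $1/l_0$. So another heavy index lies there with probability at most $n'/l_0$.

Given $P$, the contributions of the light indices to the successive ancestors of $i$ are partial sums of independent centered variables. Apply Kolmogorov's maximal inequality, and then average over $P$. With probability at least $1-4n''/l_0$, all these contributions, up to the ancestor in $S_{l_0}E$, are at most $1/2$ in absolute value.

Since $(n'+4n'')/l_0\le1/4$, all these ancestors have absolute value at least $1/2$ with probability at least $3/4$. In that event, the search reports $i$ unless it is abandoned.

On each level, at most $n'$ nodes contain a heavy index. By Chebyshev's inequality, the expected number of other nodes with absolute value at least $1/2$ is at most $4n''$. The expected number of expansions needed is therefore at most $4n\log_2(2N')$. By Markov's inequality, the search is abandoned with probability at most $1/4$. □

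### A.5. Proof of Theorem 4.2

*Proof.* **Cost.** Initialization costs $\tilde O(Ns+d^3)$. By Proposition 3.1, the estimates and the steps cost $\tilde O(N\sqrt d+d^{\omega+3/2})$ in total. This also covers forming the vectors $f$ and the matrices $\theta BG$.

Consider a probe at scale $k$, together with the refreshes that it causes. If $4^k\ge s$, the cost is $\tilde O(Ns)$. Otherwise the searches report $\tilde O(n_k)$ rows, and the cost is $\tilde O(n_kd)=\tilde O(4^kN)$. There are at most $L^2T/2^k$ probes at scale $k$, and at most $L$ scales. Since $\min(4^k,s)\le2^k\sqrt s$, all probes together cost $\tilde O(TN\sqrt s)=\tilde O(N\sqrt{sd})$.

**The ideal run.** We first analyze a version in which every probe marks exactly the set $\{i:|(Ef)_i|\ge1\}$. This version does not use the trees. For the window $[t-2^k,t]$, put

$$
\Delta_i:=\|v_i^t-v_i^{t-2^k}\|/\bar\sigma_i,
$$

where $\bar\sigma_i$ is the value in force during the probes of iteration $t$. Given the past, $(Ef)_i$ is normal with mean zero and standard deviation $L^7\Delta_i$.

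By standard Gaussian bounds, each of the following statements fails with conditional probability at most $\Gamma^{-20}$.

1. For a given row and refresh, $|\bar\pi_i-\|p_i\||\le L^{-5}\|p_i\|$.
2. For a given row and probe, $|(Ef)_i|\le L^8\Delta_i$.
3. For a given row and window, if $\Delta_i\ge2L^{-7}$, then the row is marked.

For the third statement, note that each of the $L^2$ probes marks the row with probability greater than $1/2$. There are at most $\Gamma^3$ statements in all. Assume that they hold.

We show that the reference values are valid at the end of each iteration $t$. Let $t_0\le t$ be the time of the last refresh of row $i$. The interval $[t_0,t]$ is a union of at most $2L$ consecutive windows $[t'-2^k,t']$ with $2^k$ dividing $t'$. Each was probed with the present value of $\bar\sigma_i$, and the row was not marked. By statement 3,

$$
\|v_i^t-v_i^{t_0}\|\le4L^{-6}\bar\sigma_i.
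$$

By statement 1, the error at time $t_0$ was at most $2L^{-5}\bar\sigma_i$. These two bounds imply (6).

Proposition 3.1 and Theorem 2.1 now apply inductively. Outside a further event of probability at most $T\Gamma^{-20}$, every state is centered, (5) holds throughout, and the output has error at most $\epsilon$.

**The budgets.** Fix a window $[t-2^k,t]$ in such a successful ideal run, and let $V_i:=\sum_{t'=t-2^k}^{t-1}e_i^{t'}$. By (5) and Minkowski's inequality,

$$
\sum_iV_i^2\le4^kN/d.
$$

If $V_i\le1/2$, then any two values of $\sigma_i$ in the window differ by a factor of at most $2$. Validity at time $t-1$ gives $\sigma_i^{t-1}\le2\bar\sigma_i$. Hence $\Delta_i\le4V_i$, and statement 2 yields

$$
\min\{1,(Ef)_i^2\}\le16L^{16}V_i^2.
$$

This inequality is trivial when $V_i>1/2$. Summing over $i$ shows that every probe satisfies the hypothesis of Proposition 4.1 with budget $n_k$.

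**The actual run.** Condition on all randomness other than the trees, and suppose that the ideal run is successful. Its pairs $(E,f)$ are then fixed. For each pair, all $L^2$ trees miss a given heavy row with probability at most $2^{-L^2}$. By a union bound, with probability at least $1-\Gamma^32^{-L^2}$ the trees return the exact set for every probe of the ideal run.

On this event, the actual run coincides with the ideal run, by induction over the probes. The total failure probability is less than $\Gamma^{-10}$. □

### A.6. Proof of Theorem 5.1

**Lemma A.5.** *Let $\ell$ be convex and 1-Lipschitz, let $t\in\mathbb R$ and $\tau>0$, and let $q\ge0$ be an integer. Let $\tilde\ell$ interpolate $\ell$ linearly between the nodes $t$ and $t\pm2^k\tau$, $0\le k\le q$, and extend it with its outermost slopes. Then $\tilde\ell$ is convex and 1-Lipschitz. For $|\Delta|\le2^q\tau$,*

$$
\ell(t+\Delta)\le\tilde\ell(t+\Delta),\qquad\tilde\ell(t+\Delta/2)\le\tfrac12\{\ell(t)+\ell(t+\Delta)\}+2\tau.
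$$

*Proof.* The slopes of $\tilde\ell$ are slopes of successive chords of $\ell$, and chords lie above a convex function. This proves everything except the last inequality.

If $|\Delta|\le2\tau$, that inequality follows from the Lipschitz bounds. Otherwise there is a node $t+\Delta'$ with $1/2\le\Delta'/\Delta\le1$. The convexity of $\tilde\ell$ and of $\ell$ gives

$$
\tilde\ell(t+\Delta/2)-\ell(t)\le\frac{\Delta}{2\Delta'}\{\ell(t+\Delta')-\ell(t)\}\le\tfrac12\{\ell(t+\Delta)-\ell(t)\}.\qquad\square
$$

*Proof of Theorem 5.1.* For any convex 1-Lipschitz losses, the optimality condition shows that the minimizer of (1) has $Q$-norm at most $\kappa-1$. By strong convexity, a point with error at most $1/2$ has $Q$-norm at most $\kappa$. Two such points $x,x'$ satisfy $|a_i^\top(x-x')|\le2\kappa^2$.

Set $\tau:=\epsilon/(16N)$, and let $q$ be the least integer with $2^q\tau\ge2\kappa^2$. Start from $x=0$, whose error is at most $\kappa^2$. In each round, form $\tilde F$ by replacing every $\ell_i$ with its interpolant around $a_i^\top x$. Then compute a point $x^+$ that minimizes $\tilde F$ within $\epsilon/8$.

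Let $x^*$ minimize $F$. Lemma A.5 and the convexity of the quadratic term give

$$
F(x^+)\le\tilde F(x^+)\le\tilde F\Big(\frac{x+x^*}2\Big)+\frac\epsilon8\le\frac{F(x)+F(x^*)}2+\frac\epsilon4.
$$

After $\lceil\log_2(2\kappa^2/\epsilon)\rceil$ rounds, the error is at most $\epsilon$. Each round uses $N(2q+3)$ values of the losses.

To minimize $\tilde F$, write each interpolant in terms of its nodes $t_{il}$ as

$$
\tilde\ell_i(t)=\text{const}+\beta_it+\sum_l\gamma_{il}|t-t_{il}|,\qquad|\beta_i|\le1,\quad\gamma_{il}\ge0,\quad\sum_l\gamma_{il}\le1.
$$

The substitution $x'=x+Q^{-1}\sum_i\beta_ia_i$ removes the linear term. What remains is, up to a constant, a problem (2) with the $N(2q+3)$ rows $\gamma_{il}a_i$. These rows have at most $s$ nonzero entries on average.

The parameter $\Gamma$ of this problem can be taken polynomial in $N\kappa/(\epsilon\delta)$, and at least as large as that number. Theorem 4.2 and a union bound over the rounds complete the proof. □

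### A.7. Proofs of Corollaries 5.2 and 5.3

We use the following result of Cohen (2016). For any matrix $X$ with $d+1$ columns, there is an efficiently sampled matrix $S$, with $O(d\log(d/\delta))$ rows and $O(\log(d/\delta))$ nonzero entries per column, such that with probability at least $1-\delta/2$,

$$
\tfrac12\|Xv\|^2\le\|SXv\|^2\le2\|Xv\|^2\qquad\text{for all }v.
$$

*Proof of Corollary 5.2.* Apply this result to $X=(A,b)$. In $\tilde O(Ns+d^3)$ operations we obtain $\tilde H:=A^\top S^\top SA$ and the sketched least-squares solution $x_0$. They satisfy

$$
\tfrac12A^\top A\preceq\tilde H\preceq2A^\top A,\qquad\|Ax_0-b\|\le2\min_x\|Ax-b\|.
$$

If $Ax_0=b$, return $x_0$. Otherwise translate and rescale the variable so that $x_0=0$ and $\|b\|=1$.

Let $\tau_0:=\min(\tau,1-\tau)$, and let $x^*$ minimize $f$. We have $\tau_0\|Ax-b\|\le f(x)$ for all $x$, and $f(0)\le\sqrt N$. Hence $f(x^*)\ge\tau_0/2$ and $\|Ax^*\|\le2\sqrt N/\tau_0$.

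Take $Q:=\mu\tilde H$ with $\mu:=\epsilon\tau_0^3/(16N)$. Then $\frac12\|x^*\|_Q^2\le\epsilon\tau_0/4$. Since leverage scores are at most one, $\|a_i\|_{Q^{-1}}^2\le2/\mu$, so we may use $\kappa=1+N\sqrt{2/\mu}$. Theorem 5.1, with accuracy $\epsilon\tau_0/4$ and failure probability $\delta/2$, gives

$$
f(\hat x)\le f(x^*)+\epsilon\tau_0/2\le(1+\epsilon)f(x^*).\qquad\square
$$

*Proof of Corollary 5.3.* Let $\mu:=\epsilon/U^2$. From the given bounds we can choose $V\ge1$, polynomial in $NU/\epsilon$, with

$$
V\ge f(x^*)+1+\|c\|^2/(2\mu).
$$

Put $\Lambda:=2V/\epsilon$. Let $\mathrm{hub}(t)$ equal $t^2/2$ for $|t|\le\Lambda$, and $\Lambda|t|-\Lambda^2/2$ otherwise. Define

$$
F(x):=\frac\mu2\|x\|^2+c^\top x+\sum_{i\text{ in }A_1}\mathrm{hub}(a_i^\top x-b_i)+\Lambda\sum_{i\text{ in }A_2}(a_i^\top x-b_i)_+.
$$

Multiply the rows of $A$ by $\Lambda$, and treat $c$ as one more row with a linear loss. Then $F$ has the form (1). The number of nonzero entries is at most $2Ns$, and $\kappa$ is bounded by a known polynomial in $NU/\epsilon$. Theorem 5.1 with accuracy $\epsilon/2$ gives

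$$
F(\hat x)\le F(x^*)+\epsilon/2\le f(x^*)+\epsilon.
$$

Since $\frac\mu2\|x\|^2+c^\top x\ge-\|c\|^2/(2\mu)$, the two nonnegative sums in $F(\hat x)$ total at most $V$. The constraint violation is therefore at most $V/\Lambda\le\epsilon$. Each Huber term is at most $V\le\Lambda^2/2$, so it lies in the quadratic range. Consequently $f(\hat x)\le F(\hat x)\le f(x^*)+\epsilon$. □
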